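# When Are Pairing Noise and Labeling Noise Equivalent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Similar (S) and Dissimilar (D) labels can be corrupted in two ways. The answer for a pair may be wrong (pairing corruption), or the class of an instance may be misreported before any pair is formed (labeling corruption). For disjoint pairs and symmetric noise, these are the same model. We ask how they are related when instances are reused, so that the pairs form a graph. Specifically, when can data from one model be converted, without access to the true labels, into data with exactly the law of the other? We find the exact noise threshold up to which labeling corruption can be converted into pairing corruption on all graphs of maximum degree $\Delta$. In the other direction, pairing noise of rate $\rho$ can be converted into exactly independent label noise of rate $\rho^{\Theta(h)}$, where $h$ is the Cheeger constant. It follows that the two models are equivalent on a family of graphs if and only if its components are bounded-degree expanders. We also obtain the exact privacy cost of releasing noisy S-D data through an untrusted moderator.

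## 1 Introduction

It is often easier, or less intrusive, to record whether two instances share a class than to record the class of either. Such pairwise supervision suffices to train a binary classifier [Bao et al., 2018; Shimada et al., 2019; Bao et al., 2022]. Dan et al. [2020] introduced two models for its errors. In *pairing corruption*, a crowd-worker gives a wrong answer for a pair. In *labeling corruption*, a responder misreports her class, and a moderator then forms pairs from the reports.

Dan et al. observed that the pointwise posteriors of the two models have the same form, and handled both with the same algorithms. Later work treats several classes, converts class noise rates into similarity noise rates, and adds unlabeled data [Wu et al., 2020; 2021; 2022].

However, these correspondences concern one pair at a time. In practice, and in the experiments of Dan et al., many pairs are drawn from a fixed pool. A worker's mistake then affects one pair, whereas a responder's lie affects every pair that contains her. It is not clear whether a guarantee for one model says anything about the other.

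Work on graphs shows that most or all labels can be recovered from noisy edges of an expander [Abbe et al., 2014; Globerson et al., 2015], but the remaining errors are dependent. Domination by product measures [Liggett et al., 1997] does not remove the dependence, because the learner cannot see the errors. Exact channel comparisons are known for broadcasting on trees [Evans et al., 2000] and for symmetric channels [Makur and Polyanskiy, 2018]. Golowich et al. [2024] turn independent noise into dependent noise for parity functions, with a loss exponential in the batch size. To our knowledge, no exact comparison of the two S-D models on general graphs was known.

Our contributions are the following. None of the noise thresholds depends on the size of the pool.

- We determine exactly how much labeling noise can be converted into a given pairing noise on all graphs of maximum degree $\Delta$ (Theorem 1). The conversion works for adaptively chosen pairs and is efficient below the threshold.
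- We convert pairing noise of rate $c\nu^{\gamma}$ into exactly independent labeling noise of rate $\nu$, for any $\gamma>2/h$ (Theorem 2). The exponent $2/h$ cannot be lowered in general, and no graph allows an exponent below $1/h$.
- We characterize the graph families on which the models are equivalent (Theorem 3).
- We find the optimal level of local privacy at which pairing-corrupted data can be generated (Theorem 4).

## 2 Problem Setup

Let $V$ be a pool of $N$ instances with labels $y\in\{\pm1\}^V$. The compared pairs form a graph $G=(V,E)$, which may have parallel edges but no loops. We condition on the features throughout, and $G$ may depend on them.

For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one end in $A$, and let $y^A$ be $y$ flipped on $A$. The Cheeger constant $h(G)$ is the minimum of $|\partial A|/|A|$ over nonempty sets $A$ that lie in one component and contain at most half of it.

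### 2.1 Noise Model 1: Pairing Corruption

Each edge $uv$ independently receives an answer $Q_{uv}\in\{\pm1\}$. The answer differs from $y_uy_v$ with probability $\rho_S$ if $y_u=y_v$, and with probability $\rho_D$ otherwise. We assume $\rho_S,\rho_D>0$ and $\rho_S+\rho_D<1$. We call this model $\mathsf{Pair}(\rho_S,\rho_D)$, or $\mathsf{Pair}(\rho)$ when both rates equal $\rho$, and write $P_G(q\mid y)$ for its likelihood.

We have $\mathbb E Q_{uv}=\kappa+\theta y_uy_v$, where $\kappa=\rho_D-\rho_S$ and $\theta=1-\rho_S-\rho_D$. The largest likelihood ratio of one answer is
$$b=\max\left\{\frac{1-\rho_S}{\rho_D},\frac{1-\rho_D}{\rho_S}\right\}>1 .$$

### 2.2 Noise Model 2: Labeling Corruption

Each responder independently reports a sign $z_v$, which differs from $y_v$ with probability $\rho_+$ if $y_v=1$ and $\rho_-$ otherwise. We assume $\rho_++\rho_-<1$. The moderator releases $Q_{uv}=z_uz_v$ for every edge. When $\rho_+=\rho_-=\nu\in(0,\frac12)$, we call this model $\mathsf{Lab}(\nu)$ and put
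$$\lambda=\frac{\nu}{1-\nu}.$$

### 2.3 Comparing the Models

One model *simulates* another on $G$, written $\succeq$, if some randomized map turns the answers of the first into answers with exactly the law of the second, for every $y$. The map may depend on $G$ and the rates, but not on $y$. This is the order of Blackwell [1953]. Any learner for the simulated model then gives a learner for the simulating model with the same output distribution, whatever the loss, hypothesis class or data distribution.

Only symmetric labeling noise can be compared with pairing noise.

**Proposition 1:** If $\rho_+\ne\rho_-$ and $G$ has an edge $uv$, neither model simulates the other.

*Proof.* Here $\mathbb Ez_v=a+\tau y_v$, with $a=\rho_--\rho_+\neq0$ and $\tau=1-\rho_+-\rho_-$. So labeling corruption distinguishes the all-plus labeling from the all-minus labeling, which pairing corruption cannot do.

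Conversely, suppose labeling corruption simulates pairing corruption. Let $g(z)$ be the mean simulated answer on $uv$ given the reports. The channel from $y$ to $z$ is an invertible matrix, so $g(z)=\kappa+\theta(z_u-a)(z_v-a)/\tau^2$. But the simulator sees only products of reports, so $g(z)=g(-z)$, a contradiction. ∎

Each direction also imposes a condition on the graph.

**Proposition 2:**

(a) If $\mathsf{Lab}(\nu)\succeq\mathsf{Pair}(\rho_S,\rho_D)$ on $G$, then $\lambda\le b^{-\deg v}$ for every $v$.

(b) If $\mathsf{Pair}(\rho_S,\rho_D)\succeq\mathsf{Lab}(\nu)$ on $G$, then $b^{h(G)}\ge(\lambda+\lambda^{-1})/2$.

*Proof.* A randomized map cannot increase the largest likelihood ratio between two labelings. Let $y$ be all-plus.

(a) Flipping $y_v$ changes every probability under $\mathsf{Lab}$ by a factor of at most $1/\lambda$. Under $\mathsf{Pair}$, one of the events "all answers at $v$ are S" and "all answers at $v$ are D" changes in probability by the factor $b^{\deg v}$.

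(b) Let $A$ lie in a component with $n\ge2|A|$ vertices. Flipping $A$ changes probabilities under $\mathsf{Pair}$ by a factor of at most $b^{|\partial A|}$. Under $\mathsf{Lab}$, the probability that all answers in the component are S changes by the factor
$$\frac{1+\lambda^n}{\lambda^{|A|}+\lambda^{n-|A|}}=e^{g(n/2)-g(n/2-|A|)},\qquad g(s)=\log\cosh(s\log\lambda).$$
Since $g$ is convex and $g(0)=0$, the exponent is at least $g(|A|)\ge|A|g(1)$. ∎

## 3 Likelihood Correction Approach

We first convert labeling noise into pairing noise. Backward correction applies the inverse of a noise matrix to a loss [Natarajan et al., 2013; Patrini et al., 2017]. We apply it to a likelihood and ask when the result is still a probability distribution.

Let $T$ be the $2\times2$ transition matrix of one report. Define $K_G(q\mid\cdot)=(T^{-1})^{\otimes N}P_G(q\mid\cdot)$. Summing over $y=z^A$ gives
$$K_G(q\mid z)=\Big(\frac{1-\nu}{1-2\nu}\Big)^{N}P_G(q\mid z)\,Z_G,\qquad Z_G=\sum_{A\subseteq V}(-\lambda)^{|A|}\prod_{e\in\partial A}b_e. \tag{1}$$
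Here, for $e=uv$, the weight $b_e\in[1/b,b]$ is the probability of the answer $q_e$ when the true relation is $-z_uz_v$, divided by its probability when the true relation is $z_uz_v$. Thus $Z_G$ is an Ising partition function at a negative activity.

**Lemma 1:** $\mathsf{Lab}(\nu)\succeq\mathsf{Pair}(\rho_S,\rho_D)$ on $G$ if and only if $Z_G\ge0$ for all $q$ and $z$.

*Proof.* A simulator gives a stochastic matrix $K$ with $T^{\otimes N}K=P_G$, which forces $K=K_G$. Conversely, $\sum_qK_G(q\mid z)=1$ because the rows of $T^{-1}$ sum to one. By (1), $K_G$ depends on $z$ only through the released products. So it is a simulator whenever it is nonnegative. ∎

Fix $\Delta\ge2$. Let $\phi(r)=(b-r)/(1-br)$, which increases on $[0,1/b)$, and put
$$\lambda^*=\max_{0<r<1/b}\ r\,\phi(r)^{1-\Delta}.$$
Differentiation shows that the maximizer $r_*$ satisfies $(b-r_*)(1-br_*)=(\Delta-1)(b^2-1)r_*$. Hence
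$$\lambda^*=r_*\Big(\frac{1-br_*}{b-r_*}\Big)^{\Delta-1},\qquad r_*+\frac1{r_*}=\Delta b-\frac{\Delta-2}{b}. \tag{2}$$
Write $\phi_*=\phi(r_*)>b$. By (2), $r_*+1/r_*\ge2b$, which rearranges to $r_*\phi_*\le1$.

We prove positivity by the vertex-splitting recursion of Weitz [2006]. Such recursions are standard in the study of partition function zeros [Scott and Sokal, 2005; Bencs et al., 2019].

A *system* is a graph with weights $b_e\in[1/b,b]$ and activities $\lambda_v>0$. Its partition function is
$$Z=\sum_A\prod_{v\in A}(-\lambda_v)\prod_{e\in\partial A}b_e.$$
Split $Z=Z_v^{\rm out}+Z_v^{\rm in}$ according to whether $v\notin A$ or $v\in A$, and put $r_v=-Z_v^{\rm in}/Z_v^{\rm out}$. We say that $v$ has *budget* $k$ if $\deg v\le k$ and $\lambda_v\le\lambda b^{k-\deg v}$.

**Lemma 2:** Let $\lambda\le\lambda^*$, and suppose every vertex has budget $\Delta$. Then $Z>0$. Moreover, if $v$ has budget $k\in\{\Delta-1,\Delta\}$, then $Z_v^{\rm out}>0$ and $0<r_v<\lambda\phi_*^k$.

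*Proof.* We use induction on the number of vertices. The empty system has $Z=1$.

Let $e_1,\dots,e_d$ be the edges at $v$, with other ends $u_1,\dots,u_d$. Delete $v$ and replace each $e_i$ by a factor on $u_i$. On the states $(u_i\notin A,\ u_i\in A)$, the *out* factor is $(1,b_{e_i})$ and the *in* factor is $(b_{e_i},1)$. Up to a positive overall constant, either factor multiplies the activity of $u_i$ by at most $b$. The degree of $u_i$ drops by one, so budgets are preserved.

Let $F_i$ be the resulting sum with $e_1,\dots,e_i$ in and the other edges out. By induction $F_i>0$. Also $Z_v^{\rm out}=F_0$ and $Z_v^{\rm in}=-\lambda_vF_d$.

If we omit the factor of $e_i$ from $F_i$, we obtain a system in which $u_i$ has budget $\Delta-1$. Its ratio $s_i$ in that system satisfies $0<s_i<\lambda\phi_*^{\Delta-1}\le r_*$. Therefore
$$r_v=\lambda_v\prod_{i=1}^d\frac{F_i}{F_{i-1}}=\lambda_v\prod_{i=1}^d\frac{b_{e_i}-s_i}{1-b_{e_i}s_i}. \tag{3}$$
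Each fraction increases with $b_{e_i}$, so it lies in $[1/\phi(s_i),\phi(s_i)]\subset(1/\phi_*,\phi_*)$. Since $b<\phi_*$, we get $0<r_v<\lambda\phi_*^k$. Finally $r_v<\lambda\phi_*^\Delta\le r_*\phi_*\le1$, so $Z=F_0(1-r_v)>0$. ∎

**Theorem 1:** Let $\Delta\ge2$. Then $\mathsf{Lab}(\nu)\succeq\mathsf{Pair}(\rho_S,\rho_D)$ on every graph of maximum degree at most $\Delta$ if and only if
$$\nu\le\nu^*:=\frac{\lambda^*}{1+\lambda^*}.$$
For $\nu\le\nu^*$, the simulation also works when pairs are chosen adaptively and each instance is used at most $\Delta$ times. For $\nu>\nu^*$, it fails on every $\Delta$-regular graph of sufficiently large girth.

*Proof.* Sufficiency follows from Lemmas 1 and 2.

For adaptive pairs, note that $\sum_{q_e}K_{G+e}(q,q_e\mid z)=K_G(q\mid z)>0$. Answer the next query $e$ with probabilities $K_{G+e}/K_G$. These telescope, so a transcript has probability $K_G(q\mid z)$ times the probability of the learner's choices. Averaging over $z$ replaces $K_G(q\mid z)$ by $P_G(q\mid y)$, as required.

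Now let $\lambda>\lambda^*$. On a tree we can make every $b_e$ equal to $b$. If $b=(1-\rho_D)/\rho_S$, take $z$ constant and all answers D. Otherwise take $z$ to be a proper two-coloring and all answers S.

Let $r_j$ be the root ratio of the complete $(\Delta-1)$-ary tree of depth $j$, so that $r_0=\lambda$. As long as $r_j<1/b$, the next tree has $Z^{\rm out}>0$ at its root, and
$$r_{j+1}=\lambda\phi(r_j)^{\Delta-1}\ge(\lambda/\lambda^*)\,r_j .$$
So there is a first $j$ with $r_j\ge1/b$. If $r_j>1$, this tree has $Z<0$. Otherwise attach one more leaf to its root, which gives
$$Z=Z^{\rm out}\,[(1-br_j)-\lambda(b-r_j)]<0 .$$
The kernel $K$ of a subgraph is a marginal of $K_G$. Hence $K_G$ has a negative entry for every graph that contains this tree. ∎

**Special Cases of Low and High Noise:** Taking $r=1/(\Delta b)$ in the definition shows that $\lambda^*\ge b^{-\Delta}/(e\Delta)$. For $\mathsf{Pair}(\rho)$ and fixed $\Delta$, expanding (2) gives
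$$\nu^*\sim\frac{(\Delta-1)^{\Delta-1}}{\Delta^\Delta}\,\rho^\Delta\quad(\rho\to0),\qquad 1-2\nu^*\sim2\sqrt{\Delta-1}\,\sqrt{1-2\rho}\quad(\rho\to\tfrac12).$$
The first constant is the threshold of Shearer [1985] for the Lovász local lemma. The second is the bound of Heilmann and Lieb [1972] on the roots of matching polynomials.

**Computation:** Although (1) has $2^N$ terms, the simulator is efficient below the threshold.

**Proposition 3:** Fix $\Delta$ and the rates, with $\nu<\nu^*$. The simulator can be implemented within total variation distance $\delta$ in time polynomial in $N$ and $1/\delta$.

*Proof.* Put $\sigma=\lambda/\lambda^*<1$. Each answer requires only $Z_{G+e}/Z_G$. Apply $Z=Z_v^{\rm out}(1-r_v)$ to the two ends of $e$ in turn. What remains is the same for $G+e$ and $G$, so we need four ratios $r_v$, each at most $\sigma$.

Compute them by (3), replacing each ratio at depth $\ell$ by the corresponding activity. This changes its logarithm by at most $\Delta\log\phi_*$. Below the root, both exact and approximate ratios lie in $(0,\sigma r_*]$. On this interval,
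$$\left|\frac{d}{d\log s}\log\frac{b_e-s}{1-b_es}\right|\le\frac{s(b^2-1)}{(b-s)(1-bs)}\le\frac{\sigma}{\Delta-1}.$$
Every call below the root has at most $\Delta-1$ children, so the error at the root is $O(\sigma^\ell)$. Depth $\ell=O(\log(N/\delta))$ suffices, and uses $O(\Delta^\ell)$ calls. ∎

## 4 Decoding and Renoising Approach

We now convert pairing noise into labeling noise. The simulator decodes the labels and then flips a further random set of them. We choose the law of this set so that, combined with the unseen decoding error, it gives exactly independent noise. The difficulty is to show that such a law exists.

Fix $\Delta$, $0<h\le\Delta$ and $\gamma>2/h$. All constants in this section depend only on these three numbers. Components can be treated separately, so let $G$ be connected, with degrees at most $\Delta$ and $h(G)\ge h$.

**Clusters of Errors:** We group wrong answers into clusters that the decoder handles independently, an idea familiar from coding theory [Kovalev and Pryadko, 2013].

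Put $\alpha=h/(10\Delta)$. By Cheeger's inequality [Dodziuk, 1984], the second smallest eigenvalue of the Laplacian $\mathcal L$ is at least $h^2/(2\Delta)$. So for a constant $t$, the symmetric stochastic matrix $\omega=(I-\mathcal L/2\Delta)^t$ has second eigenvalue at most $\alpha/2$. Writing $\omega(A,A')=\sum_{u\in A,v\in A'}\omega(u,v)$, we obtain
$$\omega(A,A^c)\ge(1-\alpha/2)\,|A||A^c|/N. \tag{4}$$
Also $\omega(u,v)=0$ when $u$ and $v$ are at distance more than $t$.

Call $U\subseteq V$ *closed* if $\omega(v,U)\le\alpha$ for all $v\notin U$. The smallest closed superset of a set is obtained by adding violating vertices one at a time. For $C\subseteq E$, the *seed* of $C$ consists of the vertices within distance $t$ of an end of an edge of $C$. Let $\mathrm{cl}(C)$ be the smallest closed set containing the seed.

**Lemma 3:** Every closed $U\ne V$ has $|U|\le1.1\alpha N$. There is an integer constant $m$ such that $|\mathrm{cl}(C)|\le m|C|$ for all $C$.

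*Proof.* The first claim follows from (4) and $\omega(U,U^c)\le\alpha|U^c|$.

The seed has size $s\le2(\Delta+1)^t|C|$. Suppose the process reaches a set $U$ of size $2s$. Each added vertex has weight more than $\alpha$ to earlier ones. Together with (4), this gives
$$\alpha|U|<\omega(U,U)\le|U|(\alpha/2+|U|/N),$$
so $N<4s/\alpha$. Thus $|\mathrm{cl}(C)|\le4s/\alpha$ whether or not size $2s$ is reached. ∎

Choose an integer $R$ with $\Delta m/R\le\gamma h-2$. Put $L=2(t+R+2)$ and $D=(\Delta+1)^L$, which bounds the size of a ball of radius $L$. Let $G^L$ join the vertices at distance at most $L$.

Two nonempty edge sets are *far* if their closures are at distance more than $L$. No vertex then has positive weight to both closures. So the closure of a union of pairwise far sets is the union of their closures. A *cluster* is a nonempty edge set whose closure is connected in $G^L$.

**Lemma 4:** Every edge set is uniquely a union of pairwise far clusters. At most $M^j$ clusters with $j$ edges have a given vertex in their closure, where $M=(2^\Delta D^2)^m$.

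*Proof.* Let $U_i$ be the components of $\mathrm{cl}(C)$ in $G^L$. Each is closed, because a vertex outside $U_i$ with positive weight to $U_i$ lies outside $\mathrm{cl}(C)$. The seed of each edge is connected, so it lies in one $U_i$. This partitions $C$ into sets $C_i$ with $\mathrm{cl}(C_i)\subseteq U_i$. The union of these closures is $\mathrm{cl}(C)$, so $\mathrm{cl}(C_i)=U_i$. Conversely, in any decomposition into far clusters, the closures are the components of $\mathrm{cl}(C)$. This proves uniqueness.

The closure of a cluster with $j$ edges is the range of a lazy walk of length $2mj$ in $G^L$, starting at the given vertex. There are at most $D^{2mj}$ such walks, and each range contains at most $\Delta mj$ edges. ∎

**The Decoder:** For every two vertices at distance at most $t$, fix a shortest path, and let $\bar Q_{uv}$ be the product of the answers along it. Ties in both steps below are broken uniformly at random.

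1. Choose $\hat y$ to minimize $\sum_{\{u,v\}}\omega(u,v)\,\mathbb 1[\bar Q_{uv}\ne\hat y_u\hat y_v]$.
2. Let $B_1$ be the set of edges whose answers disagree with $\hat y$. Let $S_j$ be the set of vertices within distance $j$ of an end of such an edge. Choose $A_2\subseteq S_R$ with $|A_2|\le N/2$ to minimize $|B_1\triangle\partial A_2|$. Output $\hat y^{A_2}$.

Write the output as $\pm y^A$ with $|A|\le N/2$, using a fixed rule if $|A|=N/2$. The law of $A$ depends only on the set $B$ of wrong answers, and not on $y$. Denote it by $\mu^B$. Below, $*$ is convolution on subsets of $V$ under symmetric difference.

**Lemma 5:**

(a) Under $\mu^B$, the set $A$ has at most $\gamma|B|$ vertices, all within distance $R+1$ of $\mathrm{cl}(B)$.

(b) If $B$ and $B'$ are far, then $\mu^{B\cup B'}=\mu^B*\mu^{B'}$.

*Proof.* (a) Put $U=\mathrm{cl}(B)$, and write $\hat y=\pm y^{A_1}$ with $|A_1|\le N/2$. We first show that $A_1\subseteq U$. Every $\bar Q_{uv}$ with an end in $A'=A_1\setminus U$ is correct. By (4), undoing the flips on $A'$ lowers the objective of step 1 by at least
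$$\omega(A',A'^c)-2\omega(A',U)\ge(0.475-0.2)|A'|.$$
So $A'$ is empty, and $|A_1|\le m|B|$.

Next, $B_1=B\triangle\partial A_1$. Consider the candidate $A_1\cap S_j$ in step 2. It leaves in disagreement only edges of $B$, and edges of $\partial S_j$ that touch $A_1$. The sets $\partial S_0,\dots,\partial S_R$ are disjoint. For some $j$ there are therefore at most $\Delta m|B|/R$ edges of the second kind. Hence
$$h|A|\le|\partial A|\le|B|+|B\triangle\partial A|\le(2+\Delta m/R)|B|\le\gamma h|B|.$$

The claim about location is trivial if $U=V$, so suppose $U\ne V$. The empty set is a candidate in step 2, so $|\partial A_2|\le2|B_1|\le2\Delta|U|$. By Lemma 3,
$$|A_2|\le2\Delta|U|/h,\qquad |A_1|+|A_2|\le3\Delta|U|/h<N/2. \tag{5}$$
Thus $A=A_1\triangle A_2$, which lies within distance $R+1$ of $U$.

(b) Put $U'=\mathrm{cl}(B')$. Then $\mathrm{cl}(B\cup B')=U\cup U'$, which is not $V$ because $G$ is connected. By the proof of (a) and Lemma 3, $A_1$ is uniform over the subsets of $U\cup U'$ that minimize the objective of step 1. On such subsets, a pair contributes only if it meets $U$ or $U'$, and no pair of positive weight meets both. The objective is therefore the sum of the objectives for $B$ and $B'$. So the two parts of $A_1$ are independent and have the required laws.

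Given $A_1$, the set $S_R$ splits into two nonadjacent parts, and the objective of step 2 is again a sum. The first bound in (5) and Lemma 3 show that any union of minimizers for the two parts has size at most $N/2$. The minimizers are therefore exactly these unions, and the uniform choice factorizes again. ∎

**Inverting the Decoding Error:** We use the following polymer estimate twice. Its proof is the induction of Dobrushin [1996]; see also Kotecký and Preiss [1986]. Put $\varepsilon_0=1/(3M2^{Dm})$.

**Lemma 6:** Let $F$ map edge sets into a commutative unital Banach algebra. Suppose $F(\emptyset)=1$, and $F(C\cup C')=F(C)F(C')$ whenever $C$ and $C'$ are far. Suppose also that
$$w(C)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}F(B)$$
satisfies $\|w(C)\|\le\varepsilon_0^{|C|}$ for all $C$. Then $F(C)$ is invertible and $\|F(C)^{-1}\|\le2^{m|C|}$. If $F$ is real-valued, then $F(C)>0$.

*Proof.* Nonempty subsets of far sets are far, so $w$ is also multiplicative over far sets. Fix $C$. Let $\Xi(U)$ be the sum of $w(C')$ over all $C'\subseteq C$ with $\mathrm{cl}(C')\subseteq U$. Then $\Xi(\emptyset)=1$ and $\Xi(\mathrm{cl}(C))=F(C)$.

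It suffices to prove that $\Xi(U)=\Xi(U\setminus\{v\})(1+\xi)$ with $\|\xi\|\le1/2$, for all $v\in U$. We use induction on $|U|$. By Lemma 4,
$$\Xi(U)=\Xi(U\setminus\{v\})+\sum_\Gamma w(\Gamma)\,\Xi(U\setminus\Gamma^+).$$
The sum is over clusters $\Gamma\subseteq C$ with $v\in\mathrm{cl}(\Gamma)\subseteq U$, and $\Gamma^+$ is the set of vertices within distance $L$ of $\mathrm{cl}(\Gamma)$.

We have $|\Gamma^+|\le Dm|\Gamma|$. Remove these vertices one at a time. By induction, $\Xi(U\setminus\Gamma^+)$ equals $\Xi(U\setminus\{v\})$ times an element of norm at most $2^{Dm|\Gamma|}$. Hence $\|\xi\|\le\sum_{j\ge1}(M\varepsilon_02^{Dm})^j=1/2$. ∎

**Theorem 2:** For all $\Delta$, $h>0$ and $\gamma>2/h$, there is $c>0$ such that
$$\max(\rho_S,\rho_D)\le c\,\nu^\gamma\quad\Longrightarrow\quad\mathsf{Pair}(\rho_S,\rho_D)\succeq\mathsf{Lab}(\nu)$$
for every $\nu\in(0,\frac12)$ and every graph with degrees at most $\Delta$ and $h(G)\ge h$.

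*Proof.* Take $c=\varepsilon_0^22^{-m-2}$ and $\rho=\max(\rho_S,\rho_D)$. Replace each answer $q$ by a random sign with mean $(1-2\rho)(q-\kappa)/\theta$. This mean lies in $[-1,1]$ because $1-2\rho=\theta-|\kappa|$. The new answers follow $\mathsf{Pair}(\rho)$.

*Step 1: the law of the decoding error is invertible.* Complex functions on subsets of $V$ form a Banach algebra under $*$, with norm
$$\|\mu\|=\sum_A|\mu(A)|\,\lambda^{-|A|}.$$
Lemma 5(a) gives $\|\mu^B\|\le\lambda^{-\gamma|B|}$.

Give each edge its own complex rate $\rho_e$, with $|\rho_e|\le\rho_1:=\varepsilon_0\lambda^\gamma/2$. Define
$$\mu_C=\sum_{B\subseteq C}\mu^B\prod_{e\in B}\rho_e\prod_{e\in C\setminus B}(1-\rho_e).$$
When every $\rho_e$ equals $\rho$, $\mu_E$ is the law of the decoding error.

By Lemma 5(b), the map $C\mapsto\mu_C$ is multiplicative over far sets. Its transform in Lemma 6 is
$$\Big(\prod_{e\in C}\rho_e\Big)\sum_{B\subseteq C}(-1)^{|C\setminus B|}\mu^B,$$
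which has norm at most $(2\rho_1\lambda^{-\gamma})^{|C|}=\varepsilon_0^{|C|}$. So $\mu_C^{-1}$ exists, is analytic in the rates, and has norm at most $2^{m|C|}$. The algebra is finite-dimensional, so $\mu_C^{-1}$ is a polynomial in $\mu_C$. It is therefore supported on sets within distance $R+1$ of $\mathrm{cl}(C)$.

*Step 2: the correcting law is positive.* Let $\beta(A)=\nu^{|A|}(1-\nu)^{N-|A|}$ be the target law. Fix $J\subseteq V$ and put
$$F(C)=\frac{(\mu_C^{-1}*\beta)(J)}{\beta(J)}=\sum_A\mu_C^{-1}(A)\,\lambda^{|A\setminus J|-|A\cap J|}.$$
Then $|F(C)|\le2^{m|C|}$. For far $C$ and $C'$, the two inverses involve disjoint sets of vertices, so $F(C\cup C')=F(C)F(C')$.

The transform $w(C)$ of $F$ is analytic in the rates and bounded by $2^{(m+1)|C|}$. Setting $\rho_e=0$ has the same effect on $F$ as deleting $e$ from its argument. Hence $w(C)=0$ whenever $\rho_e=0$ for some $e\in C$. Apply the Schwarz lemma in each of these variables, and then set every $\rho_e=\rho$. Since $\rho\le c\lambda^\gamma$, we obtain
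$$|w(C)|\le(2^{m+1}\rho/\rho_1)^{|C|}\le\varepsilon_0^{|C|}.$$
Lemma 6 now gives $F(E)>0$.

*Step 3: the simulator.* Since $J$ was arbitrary, $\zeta=\mu_E^{-1}*\beta$ is positive. Its total mass is one, because total mass is multiplicative under convolution.

Run the decoder, flip a set drawn independently from $\zeta$, and release the products along the edges. Up to a global sign, the set of wrong labels has law $\mu_E*\zeta=\beta$. This is $\mathsf{Lab}(\nu)$. ∎

**Remark 1:** Proposition 2(b) requires $\rho=O(\nu^{1/h(G)})$ for $\mathsf{Pair}(\rho)$. So the optimal exponent lies between $1/h(G)$ and $2/h(G)$, and both ends occur.

- On a single edge, $h=1$ and the models coincide at $\rho=2\nu(1-\nu)$.
- On two vertices joined by $2j$ edges, $h=2j$. Every guess of $y_uy_v$ has average error $\Omega(\rho^j)$, which forces $\rho=O(\nu^{2/h})$.

## 5 Consequences for Learning and Privacy

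**Theorem 3:** For any family of graphs, the following are equivalent. All rates lie in $(0,\frac12)$ and are the same for every graph in the family.

1. Some $\mathsf{Lab}(\nu)$ simulates some $\mathsf{Pair}(\rho)$, and some $\mathsf{Pair}(\rho')$ simulates some $\mathsf{Lab}(\nu')$.
2. Every $\mathsf{Pair}(\rho)$ is simulated by some $\mathsf{Lab}(\nu)$, and every $\mathsf{Lab}(\nu')$ is simulated by some $\mathsf{Pair}(\rho')$.
3. The degrees are bounded and $h(G)$ is bounded away from zero.

*Proof.* Proposition 2 shows that 1 implies 3. Theorems 1 and 2 show that 3 implies 2. Clearly 2 implies 1. ∎

**Learning:** On a connected graph, the answers under $\mathsf{Lab}(\nu)$ determine the reports up to one global sign. Suppose the pool is an i.i.d. sample and the graph is a connected bounded-degree expander. Theorem 2 then turns the dependent pairs into an ordinary i.i.d. sample with random classification noise, up to that sign.

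Any learner for noisy class labels can be run on both signs, and one of its two outputs inherits its guarantee unchanged. This holds for every class prior $\pi$. It includes $\pi=\frac12$, where the loss-correction bound of Dan et al. diverges. Conversely, by Theorem 1, every lower bound for noisy class labels of rate $\nu^*$ applies to every adaptive scheme that uses each instance in at most $\Delta$ noisy comparisons.

**Privacy:** A trusted moderator who knows $y$ can release $\mathsf{Pair}(\rho_S,\rho_D)$ on a graph of maximum degree $\Delta$. This release is $\Delta\log b$-differentially private in each label.

If the moderator is not trusted, responders must protect themselves. Call a possibly interactive protocol *$\epsilon$-locally private* if changing a responder's label changes the probability of her whole sequence of messages by a factor of at most $e^\epsilon$, whatever messages she receives.

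**Theorem 4:** Let $\Delta\ge2$. The least $\epsilon$ for which $\epsilon$-locally private protocols can generate $\mathsf{Pair}(\rho_S,\rho_D)$ on all graphs of maximum degree at most $\Delta$ is
$$\epsilon^*=\log(1/\lambda^*)\ \le\ \Delta\log b+\log(e\Delta).$$

*Proof.* Randomized response with rate $\nu^*$, followed by the simulator of Theorem 1, attains $\epsilon^*$.

For the converse we use the extremality of randomized response, as in Kairouz et al. [2015]. The probability of a transcript is a factor independent of $y$ times $\prod_vp_v(y_v)$, where $p_v(s)\ge e^{-\epsilon}p_v(-s)$ for both signs $s$. With $\lambda=e^{-\epsilon}$, each vector $T^{-1}p_v$ is therefore nonnegative. Summing over the transcripts that output $q$ gives $K_G(q\mid z)\ge0$. Lemma 1 and Theorem 1 then give $e^{-\epsilon}\le\lambda^*$. ∎

## 6 Conclusion and Future Work

We compared the two noise models for S-D data when instances are reused. The maximum degree determines exactly how much labeling noise can always be converted into pairing noise. The Cheeger constant governs the reverse conversion, and the models are equivalent precisely on bounded-degree expanders.

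The reverse conversion is less sharp than the forward one. Its constant $c$ is very small, we have not shown that it runs in polynomial time, and for a given graph we determine its exponent only within a factor of two. It would also be interesting to remove the degree bound from Theorem 2 and to treat more than two classes.
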